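\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{A Short Convergence Proof for the Generalized Matrix Splitting Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Matrix Splitting Algorithm (GMSA) of Yuan, Zheng, Shen and Ghanem minimizes the sum of a convex quadratic and a separable convex function. This paper gives a short, self-contained proof of its global convergence in the full sense: the whole sequence of iterates tends to a minimizer. No error bound, polyhedral structure or boundedness is assumed. We show that a divergent sequence would have to drift along a null direction of the Hessian in which the iteration obeys a conservation law. The same argument proves the theorem of Luo and Tseng on regular splittings for symmetric monotone linear complementarity problems. We also recover the convergence rates and the iteration complexity of GMSA in a few lines each, with the same or smaller constants.
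\end{abstract}

\section{Introduction}

This paper concerns the composite minimization problem
\begin{equation}\label{eq:main}
\min_{x\in\mathbb{R}^n}~f(x)\triangleq q(x)+h(x),\qquad q(x)=\tfrac12x^TAx+b^Tx,\qquad h(x)=\sum_{i=1}^n h_i(x_i),
\end{equation}
where $A$ is symmetric positive semidefinite and each $h_i:\mathbb{R}\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Nonnegative least squares and the lasso are two examples. As in \cite{YZSG}, the problem is taken to have a solution (Subsection~\ref{sec:nomin} drops this hypothesis). The solution set may be unbounded.

Yuan, Zheng, Shen and Ghanem \cite{YZSG}, extending \cite{YZG}, solve (\ref{eq:main}) by the Generalized Matrix Splitting Algorithm (GMSA), a proximal version of successive over-relaxation. Their main result \cite[Theorem~1]{YZSG} is that GMSA is globally convergent. Their argument shows that the steps and the optimality residuals tend to zero, and infers convergence from this. However, a sequence with vanishing steps need not converge, as $\sin\sqrt{k}$ shows. When $A$ is singular, one must still exclude a slow drift along the solution set, and this is the difficult part of the theorem.

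The difficulty is well known for linear complementarity problems, where $h$ is the indicator function of the nonnegative orthant. Convergence in that case was a long-standing question, settled by Luo and Tseng \cite{LT91}. Later proofs first establish a linear rate, through a local error bound \cite{LT92}, through a dual quadratic program \cite{DI}, or for the objective values \cite{Iusem}. Tseng and Yun \cite{TY} carried the error bound approach to polyhedral $h$. However, no linear rate holds for (\ref{eq:main}) in general. For $n=1$, $q=0$ and $h(t)=t^4$, one instance of GMSA is $x^{k+1}+4(x^{k+1})^3=x^k$, which converges sublinearly.

Our subject is also close to cyclic coordinate descent. Tseng \cite{Tseng} gives conditions under which its cluster points are stationary. Khare and Rajaratnam \cite{KR} prove that the iterates converge for $\ell_1$ and logarithmic penalties, and they also treat some non-quadratic losses. Building on work of Luo and Tseng, they combine Hoffman's bound, an estimate of how one group of coordinates perturbs another, and a combinatorial argument, in more than a dozen lemmas. Another route \cite{ABS} requires a cluster point and the Kurdyka--{\L}ojasiewicz inequality, which convexity alone does not provide \cite{BP}. In contrast, our proof uses only subgradient calculus, the Cauchy--Schwarz inequality and the compactness of the unit sphere. We know of no earlier complete proof that covers every $h$ allowed in (\ref{eq:main}).

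\textbf{Contributions.} \textbf{(i)} We give a short proof that the iterates of GMSA converge (see Lemma~\ref{lem:descent} and Theorem~\ref{thm:global}). A single choice of a maximal set of coordinates replaces the error bounds and perturbation estimates of earlier proofs. \textbf{(ii)} We rederive the quantitative results \cite[Theorems~2--4]{YZSG} without their boundedness hypotheses and without their auxiliary recursion lemma (see Theorems~\ref{thm:rate}--\ref{thm:strong}). \textbf{(iii)} We note that the proof covers all regular splittings, so that it yields the convergence theorem of \cite{LT91} (see Section~\ref{sec:ext}).

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|z\|_A^2=z^TAz$. The diagonal and strictly lower triangular parts of $A$ are $D$ and $L$. The solution set of (\ref{eq:main}) is $X^*$, and $x^*$ is a point of it. Superscripts count iterations and subscripts index coordinates. We abbreviate
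\[
d^k\triangleq x^{k+1}-x^k,\quad r^k\triangleq x^k-x^*,\quad f^k\triangleq f(x^k),\quad f^*\triangleq\inf f,\quad u^k\triangleq f^k-f^*.
\]

\section{Proposed Proof}\label{sec:proof}

Subsection~\ref{sec:alg} recalls the algorithm and records the two properties of it that we need. Subsection~\ref{sec:conv} derives all results from them.

\subsection{The Triangle Proximal Iteration}\label{sec:alg}

GMSA has parameters $\omega\in(0,2)$ and $\epsilon\ge0$. Throughout, they satisfy the hypothesis of \cite[Theorem~1]{YZSG}:
\[
\delta\triangleq2\epsilon+\tfrac{2-\omega}{\omega}\min_iA_{ii}>0.
\]
The algorithm splits $A=B+C$ with $B=L+\frac1\omega D+\epsilon I$, and computes $x^{k+1}$ from
\[
0\in Bx^{k+1}+Cx^k+b+\partial h(x^{k+1}).
\]
Since $B$ is lower triangular with a positive diagonal, forward substitution determines $x^{k+1}$ uniquely, by solving one strongly convex scalar problem per coordinate. Any starting point is sent into the domain of $h$ in one step, so we take $f^0<\infty$.

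The first property is the iteration itself, rewritten with $B=A-C$:
\begin{equation}\label{eq:step}
Cd^k\in\nabla q(x^{k+1})+\partial h(x^{k+1}).
\end{equation}
The second holds because $A-2C=(L-L^T)+\frac{2-\omega}{\omega}D+2\epsilon I$, where $L-L^T$ is skew-symmetric:
\begin{equation}\label{eq:regular}
z^T(A-2C)z\ge\delta\|z\|^2\qquad\text{for all }z\in\mathbb{R}^n.
\end{equation}

\subsection{Convergence Analysis}\label{sec:conv}

We begin with the steps and the objective values.

\begin{lemma}\label{lem:descent}
For all $k\ge0$ and all $y$ in the domain of $h$,
\begin{align}
f^{k+1}-f(y)&\le\langle Cd^k,x^{k+1}-y\rangle-\tfrac12\|x^{k+1}-y\|_A^2,\label{eq:key}\\
\tfrac\delta2\|d^k\|^2&\le f^k-f^{k+1}.\label{eq:descent}
\end{align}
Moreover, $d^k\to0$ and $f^k\to f^*$.
\end{lemma}

\begin{proof}
(i) By (\ref{eq:step}), $Cd^k-\nabla q(x^{k+1})$ is a subgradient of $h$ at $x^{k+1}$. Adding its subgradient inequality to the exact Taylor expansion of $q$ at $x^{k+1}$ gives (\ref{eq:key}). Taking $y=x^k$ and using (\ref{eq:regular}) gives (\ref{eq:descent}). Hence $f^k$ is nonincreasing, $S\triangleq\sum_k\|d^k\|^2$ is finite, and $d^k\to0$.

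(ii) By (\ref{eq:key}) and the Cauchy--Schwarz inequality,
\[
f^{k+1}-f(y)\le\|C\|\,\|d^k\|\Big(\|x^0-y\|+\sqrt{(k+1)S}\Big).
\]
Since $S$ is finite and the harmonic series diverges, $\liminf_k\sqrt{k+1}\,\|d^k\|=0$. Thus $\lim_kf^k\le f(y)$ for every $y$.
\end{proof}

\noindent\textbf{Remarks.} \textbf{(i)} Part (i) condenses the argument of \cite{YZSG}. With (\ref{eq:step}), it already gives everything that the proof of \cite[Theorem~1]{YZSG} establishes, namely $d^k\to0$ and $\dist(0,\partial f(x^k))\to0$. \textbf{(ii)} The use of square summability in part (ii), in place of boundedness, goes back to Boyle and Dykstra \cite{BD}.

\medskip
We can now prove the main theorem.

\begin{theorem}[Global Convergence]\label{thm:global}
Let $\delta>0$. From any starting point, the sequence $x^k$ generated by GMSA converges to a solution of (\ref{eq:main}).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent} and the lower semicontinuity of $f$, it suffices to show that $x^k$ is a Cauchy sequence.

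(i) \emph{Each coordinate approaches an interval inside which the iteration is linear.} Fix $x^*\in X^*$ and put $g=\nabla q(x^*)$, so that $-g\in\partial h(x^*)$. The convex function
\[
\phi_i(t)\triangleq h_i(t)-h_i(x_i^*)+g_i(t-x_i^*)
\]
is nonnegative, and its zero set $I_i$ is a closed interval containing $x_i^*$. Expanding $q$ at $x^*$ gives
\begin{equation}\label{eq:gap}
u^k=\tfrac12\|r^k\|_A^2+\sum_i\phi_i(x_i^k).
\end{equation}
By Lemma~\ref{lem:descent}, every term on the right tends to zero. Outside $I_i$, the function $\phi_i$ is positive and does not decrease as one moves away from $I_i$. Therefore
\begin{equation}\label{eq:limits}
Ar^k\to0\qquad\text{and}\qquad\dist(x_i^k,I_i)\to0\quad\text{for each }i.
\end{equation}
On the interior of $I_i$, which may be empty, $h_i$ is affine with slope $-g_i$. So (\ref{eq:step}) gives
\begin{equation}\label{eq:linear}
x_i^{j+1}\in\inte I_i\quad\Longrightarrow\quad(Cd^j)_i=(Ar^{j+1})_i.
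\end{equation}

(ii) \emph{A divergent sequence has a drift direction that involves only interior coordinates.} Call a set $F\subseteq\{1,\dots,n\}$ \emph{free} if there are windows of indices $[k_m,l_m]$, with $k_m\to\infty$, such that
\[
\inf_m\|x^{l_m}-x^{k_m}\|>0\qquad\text{and}\qquad x_i^j\in\inte I_i\quad\text{whenever } i\in F,~k_m\le j\le l_m.
\]
Suppose that $x^k$ is not Cauchy. Then the empty set is free, so there is a maximal free set $F$. Take its windows and put $w^m=x^{l_m}-x^{k_m}$. After passing to a subsequence, $w^m/\|w^m\|$ tends to a unit vector $v$. By (\ref{eq:limits}) we have $Aw^m\to0$, and hence $Av=0$.

We claim that $v$ is supported on $F$. Suppose that $v_i\ne0$ for some $i\notin F$. Then there is $\gamma>0$ such that $|w_i^m|\ge3\gamma$ for all large $m$. Let $J_m$ be the closed middle third of the segment from $x_i^{k_m}$ to $x_i^{l_m}$. For large $m$, both ends of this segment are at distance less than $\gamma$ from the interval $I_i$, so $J_m\subset\inte I_i$. Also, for large $m$, every step in the window is shorter than $\gamma/3$.

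Let $l_m'+1$ be the first index of the window at which coordinate $i$ lies past $J_m$, and let $k_m'-1$ be the last earlier index at which it lies before $J_m$. Since $J_m$ has length at least $\gamma$, we have $k_m'<l_m'$ and
\[
|x_i^{l_m'}-x_i^{k_m'}|\ge\gamma/3,\qquad x_i^j\in J_m\quad\text{for }k_m'\le j\le l_m'.
\]
The subwindows $[k_m',l_m']\subset[k_m,l_m]$ show that $F\cup\{i\}$ is free. This contradicts maximality and proves the claim.

(iii) \emph{Such a drift is impossible.} For $k_m\le j<l_m$,
\[
v^TCd^j\overset{(a)}{=}v^TAr^{j+1}\overset{(b)}{=}0,
\]
where $(a)$ is (\ref{eq:linear}) applied on the support of $v$, and $(b)$ holds because $Av=0$. Summing over the window gives $v^TCw^m=0$. Dividing by $\|w^m\|$ and letting $m\to\infty$ gives $v^TCv=0$. Thus $v^T(A-2C)v=0$ for the unit vector $v$, which contradicts (\ref{eq:regular}).
\end{proof}

\noindent\textbf{Remarks.} \textbf{(i)} When $h=0$, the quantity $v^TCx^k$ is constant for every $v\in\ker A$. This is a standard feature of singular linear iterations, whose convergence theory is due to Keller \cite{Keller}. \textbf{(ii)} The idea of treating the coordinates away from the boundary as an unconstrained iteration comes from Luo and Tseng \cite{LT91}; see also \cite{KR}. Those proofs go on to estimate the influence of the remaining coordinates. The simplification here is part (ii): maximality removes those coordinates from $v$, so there is nothing to estimate.

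\medskip
The rates follow from (\ref{eq:key}), (\ref{eq:descent}) and the following rearrangement, valid for $K\ge0$:
\begin{equation}\label{eq:contract}
u^{k+1}\le K(u^k-u^{k+1})\quad\Longleftrightarrow\quad u^{k+1}\le\tfrac{K}{1+K}\,u^k.
\end{equation}
Only the first rate needs an error bound. The bound below follows from \cite[Assumption~1]{YZSG}, whose constant is used there uniformly in $k$.

\begin{assumption}\label{as:eb}
There is $\eta>0$ such that $\dist(x^k,X^*)\le\eta\|d^k\|$ for all $k$.
\end{assumption}

\begin{theorem}[Convergence Rate]\label{thm:rate}
Let Assumption~\ref{as:eb} hold and put $C_1\triangleq2\eta\|B\|/\delta-1$. Then
\[
u^k\le\Big(\frac{C_1}{1+C_1}\Big)^ku^0,\qquad\|d^k\|^2\le\frac2\delta\Big(\frac{C_1}{1+C_1}\Big)^ku^0.
\]
\end{theorem}

\begin{proof}
Let $x^*$ be the solution nearest to $x^k$. Then
\[
u^{k+1}\overset{(a)}{\le}-\langle Bd^k,r^k\rangle-\tfrac12\langle d^k,(A-2C)d^k\rangle-\tfrac12\|r^k\|_A^2\overset{(b)}{\le}C_1\cdot\tfrac\delta2\|d^k\|^2,
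\]
where $(a)$ is (\ref{eq:key}) with $x^{k+1}-y=r^k+d^k$, and $(b)$ follows from Assumption~\ref{as:eb} and (\ref{eq:regular}). If $d^0=0$, then $x^0$ is optimal and the claims are trivial. Otherwise the case $k=0$ shows that $C_1\ge0$, and (\ref{eq:descent}) and (\ref{eq:contract}) give both claims.
\end{proof}

We turn to the iteration complexity. By Theorem~\ref{thm:global}, the iterates are bounded.

\begin{theorem}[Iteration Complexity]\label{thm:complexity}
Let $R\ge\sup_k\|x^k\|$, $C_2\triangleq2R\|C\|\sqrt{2/\delta}$ and $C_3\triangleq2\|C\|/\delta$. Then
\[
u^k\le\frac{\max\big(2C_2^2,\;C_2\sqrt{u^0}\big)}{k}\qquad\text{for all }k\ge1.
\]
Moreover, $u^{k+1}\le\frac{C_3}{1+C_3}u^k$ at every step for which $C_3\sqrt{f^k-f^{k+1}}\ge C_2$.
\end{theorem}

\begin{proof}
Take $y=\lim_kx^k$ in (\ref{eq:key}), so that $\|y\|\le R$. With (\ref{eq:descent}), this gives
\begin{equation}\label{eq:rec}
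u^{k+1}\le2R\|C\|\,\|d^k\|\le C_2\sqrt{u^k-u^{k+1}}.
\end{equation}
The second claim now follows from (\ref{eq:contract}). For the first, note that $u^1\le C_2\sqrt{u^0}$. For $k\ge1$, either $(k+1)u^{k+1}\le ku^k$, or $u^k-u^{k+1}<u^{k+1}/k$. In the latter case (\ref{eq:rec}) gives $u^{k+1}\le C_2^2/k$. So in both cases $(k+1)u^{k+1}\le\max(ku^k,2C_2^2)$, and induction finishes the proof.
\end{proof}

\noindent\textbf{Remarks.} Both regimes of \cite[Theorem~3]{YZSG} follow. There the constant is $\max(8C_2^2,2C_2\sqrt{u^0})$ and the ratio is $2C_3/(1+2C_3)$.

\medskip
Finally, we treat a positive definite Hessian.

\begin{theorem}[Convergence Rate when $q$ is Strongly Convex]\label{thm:strong}
Let $A\succeq\sigma I$ with $\sigma>0$, and put $C_5\triangleq\|C\|^2/(\delta\sigma)$. Then
\[
\tfrac\sigma2\|r^k\|^2\le u^k\le\Big(\frac{C_5}{1+C_5}\Big)^ku^0.
\]
\end{theorem}

\begin{proof}
The left inequality follows from (\ref{eq:gap}). By (\ref{eq:key}) with $y=x^*$, and then (\ref{eq:descent}),
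\[
u^{k+1}\le\max_{t\ge0}\Big(\|Cd^k\|\,t-\tfrac\sigma2t^2\Big)=\frac{\|Cd^k\|^2}{2\sigma}\le C_5(u^k-u^{k+1}).
\]
Now (\ref{eq:contract}) gives the right inequality.
\end{proof}

\noindent\textbf{Remarks.} \textbf{(i)} The bounds on $u^k$ in Theorems~\ref{thm:rate} and~\ref{thm:strong} are obtained as in \cite{YZSG}, in shortened form. \textbf{(ii)} Since $C_5/(1+C_5)\le C_5$, Theorem~\ref{thm:strong} implies
\[
\|r^{k+1}\|^2\le\frac{2\|C\|^2}{\sigma^2\delta}\Big(\frac{C_5}{1+C_5}\Big)^ku^0.
\]
The proof of \cite[Theorem~4]{YZSG} gives this bound with $8$ in place of $2$. The statement there has $r^k$ on the left, which is a misprint: that version fails at $k=0$ when $C=0$ and $x^0\ne x^*$.

\section{Extensions}\label{sec:ext}

This section relaxes two of the standing hypotheses.

\subsection{When $B$ is not Triangular}

Subsection~\ref{sec:conv} uses only (\ref{eq:step}) and (\ref{eq:regular}). Its results therefore hold for any splitting $A=B+C$ that is \emph{regular}, meaning that $B-C$ has a positive definite symmetric part, and for any sequence satisfying (\ref{eq:step}). Here $\delta$ is the least eigenvalue of that symmetric part.

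If $h$ is the indicator function of the nonnegative orthant, then (\ref{eq:step}) is the matrix splitting algorithm for the complementarity problem
\[
x\ge0,\qquad Ax+b\ge0,\qquad x^T(Ax+b)=0.
\]
Theorem~\ref{thm:global} says that its iterates converge to a solution whenever one exists. This is the convergence theorem of Luo and Tseng \cite{LT91}.

\subsection{When the Infimum is not Attained}\label{sec:nomin}

The proof of Lemma~\ref{lem:descent} needs only that $f$ is bounded below. So even if $X^*$ is empty, the steps and residuals tend to zero and $f^k\to\inf f$. In that case $\|x^k\|\to\infty$, because any cluster point would be a minimizer by lower semicontinuity. Hence, for $f$ bounded below, the iterates converge if and only if (\ref{eq:main}) has a solution.

\section{Conclusions}

The convergence of GMSA rests on the inclusion (\ref{eq:step}) and the inequality (\ref{eq:regular}). The inequality is used twice: first to make the steps vanish, and then to forbid a drift in the null space of $A$. Separability links the two uses, since it lets us shrink a window until every drifting coordinate obeys a linear equation. This proves convergence of the whole sequence for every separable convex regularizer, without estimating the distance to the solution set.

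\begin{thebibliography}{99}

\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods. \emph{Mathematical Programming}, 137:91--129, 2013.

\bibitem{BP} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

\bibitem{BD} J.~P. Boyle and R.~L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In \emph{Advances in Order Restricted Statistical Inference}, Lecture Notes in Statistics 37, pages 28--47. Springer, 1986.

\bibitem{DI} A.~R. De~Pierro and A.~N. Iusem. Convergence properties of iterative methods for symmetric positive semidefinite linear complementarity problems. \emph{Mathematics of Operations Research}, 18(2):317--333, 1993.

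\bibitem{Iusem} A.~N. Iusem. On the convergence of iterative methods for symmetric linear complementarity problems. \emph{Mathematical Programming}, 59:33--48, 1993.

\bibitem{Keller} H.~B. Keller. On the solution of singular and semidefinite linear systems by iteration. \emph{SIAM Journal on Numerical Analysis}, 2(2):281--290, 1965.

\bibitem{KR} K.~Khare and B.~Rajaratnam. Convergence of cyclic coordinatewise $\ell_1$ minimization. arXiv:1404.5100, 2014.

\bibitem{LT91} Z.-Q. Luo and P.~Tseng. On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem. \emph{SIAM Journal on Control and Optimization}, 29(5):1037--1060, 1991.

\bibitem{LT92} Z.-Q. Luo and P.~Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM Journal on Optimization}, 2(1):43--54, 1992.

\bibitem{Tseng} P.~Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. \emph{Journal of Optimization Theory and Applications}, 109(3):475--494, 2001.

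\bibitem{TY} P.~Tseng and S.~Yun. A coordinate gradient descent method for nonsmooth separable minimization. \emph{Mathematical Programming}, 117:387--423, 2009.

\bibitem{YZG} G.~Yuan, W.-S. Zheng and B.~Ghanem. A matrix splitting method for composite function minimization. In \emph{CVPR}, 2017. arXiv:1612.02317.

\bibitem{YZSG} G.~Yuan, W.-S. Zheng, L.~Shen and B.~Ghanem. A generalized matrix splitting algorithm. arXiv:1806.03165, 2018.

\end{thebibliography}

\end{document}
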